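# Lower Bounds for Incremental Jeffrey Updating of Lower and Upper Probabilities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chrisman showed that a 2-monotone lower probability can be conditioned incrementally and exactly with a representation that never grows, and named Jeffrey's rule as a next step. This paper determines how far that step can go when every consistent prior distribution is updated separately and the reported probabilities may be arbitrarily close to 0 or 1. With at most three possible states, a representation of constant size is exact. With four or more, three lower bounds hold for every prior lower envelope that is not a single distribution, and for every fixed error tolerance below 1/2. First, after three preparatory updates and *t* further ones, a representation that depends continuously on the evidence may need *t* real numbers, as many as were reported. Second, a summary of a history of arbitrary length that supports *T* more updates needs $2^{\Omega(T)}$ bits. Third, it is NP-hard to tell whether an updated lower probability is near 0 or near 1, although the frame and the prior are fixed. All three bounds apply to the four-state belief function that serves as Chrisman's running example.

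## 1. Introduction

A Bayesian reasoner does not have to remember its evidence, because the current distribution contains everything that later inferences need. This remains true for uncertain evidence. If an observation fixes new probabilities for the cells of a partition, Jeffrey's rule ([10], [5]) rescales the cells, and the observation can be discarded.

Matters are less simple when belief is described by probability bounds. A conditioned lower probability does not determine the results of later conditioning ([9]). Chrisman [4] repaired this by keeping four items: the strongly conditioned function, the Dempster-conditioned function, and two scalars. These can be updated incrementally, never acquire additional focal elements, and give exact bounds for 2-monotone priors. His conclusion proposes trying Jeffrey's rule on the same representation.

This paper shows that the obstacle to doing so lies in the bounds themselves, whatever the representation. We adopt the standard of correctness that [4] uses for conditioning: each distribution consistent with the prior is carried through all of the evidence, and the envelope is taken at the end. On three states the bounds can be tracked exactly with a constant number of parameters (Theorem 1). Now fix *any* imprecise lower envelope with at least four possible states, and any error tolerance below 1/2. (An error of 1/2 is achieved by ignoring the evidence.) We prove the following.

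1. After three preparatory updates, let *t* reports alternate between two fixed events. Any two different lists of reported values must be stored differently. A continuous representation therefore needs *t* real numbers, and cannot improve on writing the reports down (Theorem 3).
2. Consider histories of any length that leave four states, each with probability at least 1/10. A summary that supports *T* further updates takes $2^{\Theta(T)}$ bits, with no continuity assumed. For an exact prior, $O(T)$ bits suffice (Theorem 4).
3. Given the whole history, with rational weights written in binary, it is NP-hard to approximate the updated lower probability (Theorem 5).

The proofs use reports with probabilities very close to 0 or 1.

Versions of Jeffrey's rule have been developed for belief functions and lower probabilities ([8], [18], [16]), for probability intervals ([17]), and for sets of distributions and related models ([11], [13], [3]). That work concerns the definition and properties of the rules. The loss of information shown in [9] and [4] concerns one particular representation. Hardness results for credal networks ([12]) use models with a growing number of imprecise assessments. We know of no earlier lower bound for repeated Jeffrey updating that covers all representations, or of a hardness result for it with a fixed prior on a fixed frame.

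Several ideas in the proofs are borrowed. Encoding an NP-hard problem in one variable by Chinese remaindering is due to Plaisted [15], and its combination with composed Chebyshev polynomials appears in [14]. We make polynomial maps invertible in the manner of Hénon [7]. Computing in few registers by doing and undoing a computation follows [1], and [2] showed in another model that approximation can make two registers suffice.

Section 2 fixes terminology and reduces every imprecise prior to a segment. Section 3 treats three states and shows what changes with four. Section 4 turns Jeffrey updates into a two-register machine, which Section 5 uses to test the signs of polynomials. The bounds on storage appear in Section 6 and the hardness result in Section 7. Section 8 concludes.

## 2. Jeffrey's Rule

Let $\Omega$ be a finite frame, $\underline P$ a lower envelope on it, and $\mathcal P$ the convex set of distributions $P$ with $P(A)\ge \underline P(A)$ for all $A\subseteq\Omega$. States of upper probability zero are deleted, and $N$ is the number of remaining, or *possible*, states. The prior is *exact* if $\mathcal P$ has one element, and *imprecise* otherwise. Statements about upper probabilities follow by conjugacy.

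A *report* is a partition $E_1,\dots,E_k$ of $\Omega$ with nonnegative weights $q_1,\dots,q_k$ summing to 1. Jeffrey's rule replaces $P$ by

$$\sum_{i:\,q_i>0} q_i\,P(\cdot\mid E_i). \tag{1}$$

This is defined when every cell of positive weight has positive probability. Conditioning is the case in which one weight is 1. For $0<\lambda<\infty$, the *binary report* $[E:\lambda]$ gives $E$ odds $\lambda$ against its complement.

For a sequence of reports $\sigma$, let $\sigma P$ be the result of applying them to $P$ in order. The sequence $\sigma\tau$ consists of $\sigma$ followed by $\tau$. The bounds we wish to compute are

$$\underline P(A\mid\sigma)=\inf_{Q\in\mathcal P_\sigma}Q(A),\qquad \mathcal P_\sigma=\{\sigma P: P\in\mathcal P,\ \sigma P\text{ is defined}\}. \tag{2}$$

For a sequence of conditionings this is Equation (9) of [4]. No convex hull is taken between updates, since that could introduce distributions that come from no prior.

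Fix $\varepsilon\in(0,1/2)$ throughout. Implied constants may depend on $\varepsilon$ and on the prior. A *representation* assigns a stored object to each history $\sigma$. From that object, a further sequence $\tau$ and an event $A$, it produces an estimate of $\underline P(A\mid\sigma\tau)$ whenever $\mathcal P_{\sigma\tau}\neq\emptyset$. It is *informative* if the error is always less than $1/2-\varepsilon$. The two maps may depend on the prior and need not be computable. Every incremental scheme is a representation in this sense.

For $P$ and $Q$ with the same support, let $\Delta(P,Q)$ be the maximum of $|\log P(i)-\log Q(i)|$ on that support. By (1), a report at most doubles $\Delta$. Hence for $t$ reports

$$\Delta(\sigma P,\sigma Q)\le 2^t\Delta(P,Q). \tag{3}$$

An exact rational prior is therefore easy to handle. It needs $N-1$ numbers, and keeping $O(t+p)$ significant bits gives its posterior to $p$ bits in polynomial time.

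All of our lower bounds start from the distributions

$$P_u=\Big(\frac{u}{2(1+u)},\ \frac1{2(1+u)},\ \frac14,\ \frac14\Big)$$

on four states named 1, 2, 3, 4.

**Lemma 1.** *Let the prior be imprecise and $N\ge4$. There are four states and a sequence $\sigma_0$ of three reports with rational weights such that $\mathcal P_{\sigma_0}=\{P_u:u\in U\}$, where $U\subseteq[2,3]$ is an interval of positive length.*

**Proof** By convexity, $\mathcal P$ contains a strictly positive distribution, and hence two different ones. These differ in some ratio $P(i)/P(j)$. Choose two more states $k,l$.

The first report gives weight 1/3 to each of $\{i,j\},\{k\},\{l\}$. The results are proportional to $(s,1-s,1,1)$ on $(i,j,k,l)$. Here $s$ is a nonconstant continuous function on a convex set, so it ranges over an interval of positive length.

The second report is $[\{j\}:1]$. It is defined for $s<1$ and gives the proportions $(s,s+2,1,1)$. The third gives $\{j,k\},\{i\},\{l\}$ the weights 1/2, 1/4, 1/4, and is defined for $s>0$. Name $(j,k,i,l)$ as $(1,2,3,4)$ and put $u=s+2$. ∎

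We fix rationals $u_0$ and $w>0$ with $[u_0,u_0+w]\subseteq U$. After $\sigma_0$ all other states have probability zero and are ignored.

### 2.1. An Example

The fossil prior of [4] has the Möbius assignments

$$m(\{\text{mammal}\})=0.03,\qquad m(\{\text{fish}\})=0.5,$$
$$m(\{\text{reptile, fish}\})=0.46,\qquad m(\{\text{bird, reptile}\})=0.01.$$

Take $(i,j,k,l)$ to be (reptile, fish, mammal, bird). Lemma 1 then gives $U=(2,241/97)$, with fish, mammal, reptile and bird as states 1 to 4. Suppose it is next reported that the specimen is a fish or reptile with probability 1/2. The posteriors become

$$\Big(\frac{u}{1+3u},\ \frac1{3+u},\ \frac{1+u}{2(1+3u)},\ \frac{1+u}{2(3+u)}\Big),\qquad u\in U.$$

A single report has bent the segment into an arc of a hyperbola.

## 3. Incremental Updating

On three states this bending cannot happen.

**Theorem 1.** *If $N\le3$, the bounds (2) can be maintained exactly with a constant number of parameters and a constant number of arithmetic operations and comparisons per report. For a rational prior and rational weights, the total time is polynomial.*

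**Proof** A report with one cell changes nothing. A partition into singletons, or a singleton of weight 1, leaves at most one distribution. In the remaining case $N=3$, a singleton has weight $q<1$, and its complement is the other cell. Taking the singleton to be state 1, the update is, up to normalization, the linear map

$$(p_1,p_2,p_3)\mapsto\big(q(p_2+p_3),\ (1-q)p_2,\ (1-q)p_3\big). \tag{4}$$

The normalized result is an affine function of $r=p_2/(p_2+p_3)$, so a convex set is sent to a segment, possibly degenerate. The first such update is a linear-fractional program of fixed size. Afterwards we store two endpoints and whether each is included.

On a segment, the probability of a cell vanishes either everywhere or at most at an endpoint. This determines where the next update is defined. If $p_2+p_3$ vanishes at just one endpoint, then $r$ is constant on the rest. Otherwise $r$ is constant or strictly monotone, and (4) gives the new endpoints. If endpoints are stored as integer vectors up to scale, their lengths grow additively under (4). ∎

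Now regard four states as a $2\times2$ table with rows $\{1,2\},\{3,4\}$ and columns $\{1,3\},\{2,4\}$. For $\lambda\in(0,\infty)^t$, let

$$\sigma_\lambda=[\{1,2\}:\lambda_1],\ [\{1,3\}:\lambda_2],\ [\{1,2\}:\lambda_3],\ \dots$$

be the sequence of $t$ reports that alternates between rows and columns. This is iterative proportional fitting with changing targets. To a strictly positive $P$ we attach the point

$$z(P)=\Big(\frac{P(1)}{P(2)},\ \frac{P(3)}{P(3)+P(4)}\Big).$$

In particular $z(P_u)=(u,1/2)$. The next lemma shows that the shape of the posterior arc records every report.

**Lemma 2.** *Let $t$ be even and $K_\lambda=\{z(\sigma_\lambda P_u):2\le u\le3\}$. Then $K_\lambda$ is the graph of a continuous function on a compact interval. If $\lambda'\ne\lambda$, there is a $u\in U$ with $z(\sigma_{\lambda'}P_u)\notin K_\lambda$.*

**Proof** Rescaling rows and columns preserves the odds ratio $P(1)P(4)/(P(2)P(3))=u$. So each posterior is proportional to $(u\alpha\beta,\alpha,\beta,1)$, with $\beta=1$ initially. A row report with odds $\lambda_j$ sets $\alpha=\lambda_j(1+\beta)/(1+u\beta)$. A column report does the same with $\alpha$ and $\beta$ exchanged. Define rational functions of $u$, positive for $u>0$, by

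$$r_0=1,\qquad r_j=\lambda_j\,\frac{1+r_{j-1}}{1+u\,r_{j-1}}. \tag{5}$$

Then $z(\sigma_\lambda P_u)=(u r_t,\ r_t/(1+r_t))$.

The logarithmic derivatives $e_j=d\log r_j/d\log u$ satisfy $e_0=0$ and

$$e_j=e_{j-1}\frac{r_{j-1}}{1+r_{j-1}}-(1+e_{j-1})\frac{u r_{j-1}}{1+u r_{j-1}}.$$

By induction $-1<e_j\le0$. Thus $ur_t$ is strictly increasing, which proves the first claim.

The function $r_t$ determines $\lambda_t=r_t(1)$. It then determines $r_{t-1}$, because (5) can be inverted for $u\neq1$. So it determines all of $\lambda$. The rational functions belonging to $\lambda$ and $\lambda'$ are therefore different, and differ at some $u\in U$. Since the point $(ur,r/(1+r))$ determines both $r$ and $u$, the second claim follows. ∎

Lemma 2 is not yet a lower bound, since different posterior sets might give nearly the same bounds under all future evidence. We must show that future evidence can expose the difference.

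## 4. A Two-Register Machine

Consider two registers holding positive reals $x,y$, with the instructions

$$S(x,y)=(y,x),\qquad I_k(x,y)=(k/x,\ y),\qquad H(x,y)=\Big(\frac1{1+x},\ y\Big),$$

$$L(x,y)=\Big(\frac xy,\ \frac1y\Big),\qquad W(x,y)=\Big(\frac{x}{(1+x)y},\ \frac1{(1+x)y}\Big),$$

where $k$ is any positive constant. A *program* is a list of instructions. It has *range* $R\ge1$ on a set $K$ if both registers stay in $[2^{-R},2^R]$ throughout every run from $K$. Distance between register pairs is the maximum norm of the difference of their logarithms. Every instruction is 2-Lipschitz for this distance.

Programs of bounded length can invert a register, multiply it by a constant, or add 1 to it. Since $L(x,1/y)=(xy,y)$, they can multiply or divide one register by the other. Moreover

$$L(W(x,y))=(x,\ (1+x)y).$$

Combined with scalings and inversions, this gives programs of bounded length for

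$$y\leftarrow y\,(x+k)\qquad\text{and}\qquad y\leftarrow y/(x+k). \tag{6}$$

It also gives one for $W^{-1}$, namely $L$ followed by $y\leftarrow y/(1+x)$.

**Lemma 3.** *Let $F$ be a program of length $\ell\ge1$ and range $R$ on $K$, and let $p\ge1$. There are a sequence $\sigma$ of $O(\ell)$ binary reports and an ordering $(a,b,c,d)$ of the four states with the following property. If $P$ is strictly positive, $z(P)\in K$ and $Q=\sigma P$, then*

$$\Big(\frac{Q(a)}{Q(b)},\ \frac{Q(c)}{Q(d)}\Big)\ \text{ is within distance } 2^{-p} \text{ of } F(z(P)).$$

*The odds are rationals of $O(\ell+R+p)$ bits. They are computable in time polynomial in $\ell+R+p$ from the constants of $F$ given to that many bits.*

**Proof** We use one estimate twice. If each of $n$ instructions is executed with error at most $\eta$ while the run is within distance 1 of the ideal run, and $2^n\eta\le1$, then the total error is at most $2^n\eta$.

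First put the program for $W^{-1}$ in front of $F$, so that the run starts from $W(z(P))$. Next eliminate $L$. Dividing $x$ by $k$, applying $W$, and multiplying the first register by $k$ gives $L(x,y)/(1+x/k)$. With a suitable $k=2^{O(\ell+R+p)}$, these replacements cause a total error of at most $2^{-p-1}$. The new program has length $O(\ell)$ and range $R'=O(\ell+R+p)$.

Let $\kappa>0$ be small. Say that a strictly positive $Q$ *holds* $(x,y)$ *in* $(a,b,c)$ if

$$Q(a):Q(b):Q(c)=\kappa x:\kappa y:1.$$

The probability of the fourth state $d$ is unrestricted. After the report $[\{1,2\}:\kappa]$, the distribution holds exactly $W(z(P))$ in $(1,2,3)$.

The instruction $S$ is executed by exchanging the names $a$ and $b$. For the others, apply $[\{d\}:\lambda_1]$ and then $[\{a,d\}:\lambda_2]$. Put $s=1+\kappa x+\kappa y$ and $s'=1+\kappa y$. The result on $(a,b,c,d)$ is proportional to

$$\Big(\frac{\lambda_2s'\,\kappa x}{\kappa x+\lambda_1s},\ \ \kappa y,\ \ 1,\ \ \frac{\lambda_2s'\,\lambda_1s}{\kappa x+\lambda_1s}\Big). \tag{7}$$

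Substitution in (7) shows that the following choices execute the instructions with error at most $\kappa\,2^{O(R')}$.

| Instruction | $\lambda_1$ | $\lambda_2$ | Result held in |
|---|---|---|---|
| $I_k$ | $\kappa^2k$ | $1$ | $(d,b,c)$ |
| $H$ | $\kappa$ | $\kappa$ | $(d,b,c)$ |
| $W$ | $\kappa$ | $\kappa^2$ | $(a,d,b)$ |

Each constant $k$ lies in $[2^{-2R'},2^{2R'}]$ and may be rounded to a rational with relative error $\kappa$.

To read the registers out, apply (7) with $\lambda_1=\kappa$ and $\lambda_2=1$, and then $[\{c\}:\kappa]$. This gives $Q(a)/Q(d)=x/s$ and $Q(b)/Q(c)=y/(1+2\kappa y)$, so $(a,d,b,c)$ is the required ordering. A suitable power of two $\kappa=2^{-O(\ell+R+p)}$ makes these errors total at most $2^{-p-1}$. ∎

## 5. Polynomial Tests

The machine has no subtraction and no spare register. Nevertheless, in a very small neighbourhood of $(1,1)$ it can carry out signed polynomial computations efficiently.

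A *shear program* is a composition of maps of $\mathbb R^2$ of two kinds:

$$(X,Y)\mapsto(-Y,X)\qquad\text{and}\qquad(X,Y)\mapsto(X,\ Y+g(X)),$$

where $g$ is a real polynomial. Such a program has Jacobian determinant 1, and its inverse is again a shear program. By Gaussian elimination, every affine map of determinant 1 is a shear program of bounded length.

**Theorem 2.** *Let $K\subseteq[2^{-B},2^B]^2$ with $B\ge1$. Let $\Phi$ be a shear program with $\ell$ steps of degree at most $D$. Suppose its coefficients, and all coordinates visited in runs from $K$, are at most $2^B$ in absolute value. Let $h$ be the first coordinate of $\Phi$. Then there are a state $a$ and a sequence $\tau$, consisting of binary reports and one final conditioning, such that for every strictly positive $P$ on the four states with $z(P)\in K$,*

$$h(z(P))\ge1\ \Rightarrow\ (\tau P)(a)\ge1-\varepsilon,\qquad h(z(P))\le-1\ \Rightarrow\ (\tau P)(a)\le\varepsilon.$$

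*The number of reports and the number of bits per weight are polynomial in $\ell,D,B$. Both are $O(B)$ when $\ell$ and $D$ are fixed. For rational coefficients, $\tau$ and $a$ are computable in time polynomial in $\ell,D,B$ and the length of the coefficients.*

**Proof** Assume $\ell\ge1$ and $D\ge2$. We build a register program and apply Lemma 3.

*The encoding.* Write $(\xi,\eta)=(\log x,\log y)$. Multiplying or dividing one register by the other acts on $(\xi,\eta)$ as an elementary integer matrix. So the machine can apply

$$C=\begin{pmatrix}2&1\\1&1\end{pmatrix}$$

and $C^{-1}$ exactly. Let $v=(v_1,v_2)$ be the positive unit eigenvector of $C$, with eigenvalue $\mu=(3+\sqrt5)/2$. Then $v'=(-v_2,v_1)$ has eigenvalue $1/\mu$. For an integer $n$ to be chosen, put

$$\alpha=\mu^{-2n},\qquad\beta=\alpha^{D+1},\qquad\gamma=\mu^{-(D+2)n}.$$

The point $(X,Y)$ is *encoded* by $(\xi,\eta)=\gamma(Xv+Yv')$. Below, $\Gamma$ denotes a bound of the form $2^{O(DB+D\log D)}$ that is independent of $n$ and may change from line to line.

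Let $V$ be the rotation with columns $v,v'$. Starting from registers $z\in K$, perform $x\leftarrow1+\gamma x$ and $y\leftarrow1+\gamma y$. The registers now encode $V^{-1}z$ with error at most $\alpha\Gamma$. We simulate the shear program $V^{-1}\circ\Phi\circ V$, which has $\ell+O(1)$ steps and bound $2^{B+O(1)}$. An errorless simulation would end with $(\xi,\eta)=\gamma\,\Phi(z)$.

*A rotation.* The map $(\xi,\eta)\mapsto(-\eta,\xi)$ is a swap and an inversion. It commutes with $V$, so it simulates a rotation step exactly.

*A shear.* Apply $C^{Dn}$, which gives $(\xi,\eta)=\alpha Xv+\beta Yv'$. Define

$$G(x)=\prod_{j=1}^D(x+j),\qquad \tilde g(x)=\frac{\beta\,G(1)}{v_1}\ g\Big(\frac{x-1}{\alpha v_1}\Big).$$

Since $\beta=\alpha^{D+1}$, the coefficients of $\tilde g$ and its values on $[-D-1,0]$ are at most $\alpha\Gamma$ in absolute value. At the points $-\frac12,-\frac32,\dots,-D-\frac12$, the values of $G$ alternate in sign and have absolute value at least 1/4. So once $\alpha\Gamma<1/4$,

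$$G(x)+\tilde g(x)=k_0\prod_{j=1}^D(x+k_j),\qquad \tfrac12<k_0<2,\quad|k_j-j|<\tfrac12\ \ (1\le j\le D).$$

By (6), the machine can multiply $y$ by $1+\tilde g(x)/G(x)$ with $O(D)$ instructions.

The first register has logarithm $\xi=\alpha v_1X-\beta v_2Y$. Therefore $(x-1)/(\alpha v_1)=X+O(\alpha\Gamma)$ and $G(1)/G(x)=1+O(\alpha\Gamma)$. The multiplication thus increases $\eta$ by

$$\rho=\frac{\beta}{v_1}\big(g(X)+O(\alpha\Gamma)\big).$$

Since $(0,1)=v_2v+v_1v'$, it increases $X$ by $v_2\rho/\alpha=O(\alpha\Gamma)$, and $Y$ by $v_1\rho/\beta=g(X)+O(\alpha\Gamma)$. Applying $C^{-Dn}$ restores the encoding.

Each step of the shear program is $\Gamma$-Lipschitz within unit distance of the ideal run. Some $n=O(\ell(DB+D\log D))$ therefore makes the total error at most 1/2. The register program so far has length $O(\ell Dn)$ and range $O(Dn+B)$. It ends with

$$|\xi-\gamma h(z)|\le\gamma/2. \tag{8}$$

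*Amplifying the sign.* Fix an integer $M\ge(4/\varepsilon)^4$, and consider

$$x\leftarrow\frac{1+Mx^2}{M+x^2}=\frac1M+\frac{M-1/M}{1+M/x^2}. \tag{9}$$

As a map of $\xi$, this is odd, increasing, 2-Lipschitz and bounded by $\log M$. For $0\le\xi\le\frac14\log M$ its derivative is

$$2\Big(\frac{Mx^2}{1+Mx^2}-\frac{x^2}{M+x^2}\Big)\ge2\Big(\frac M{M+1}-\frac1{\sqrt M+1}\Big)\ge\frac32.$$

By (8), $O(Dn)$ rounds of (9) give $x\ge4/\varepsilon$ when $h(z)\ge1$, and $x\le\varepsilon/4$ when $h(z)\le-1$.

The right side of (9) uses only available operations, apart from the squaring. For that, perform $y\leftarrow1+\nu y$, then $y\leftarrow xy$, then $x\leftarrow xy$. This produces $x^2(1+\nu y)$ in terms of the old contents, and $y$ remains bounded from round to round. Some $\nu=2^{-O(Dn)}$ keeps the accumulated error in $\xi$ below 1/2.

Finally, apply Lemma 3 with $p=1$ and condition on $\{a,b\}$. The odds of $a$ are within a factor $e<4$ of the ideal value of $x$, which proves both implications. The size bounds follow from Lemma 3. For rational coefficients, all constants except the roots $k_j$ lie in a fixed number field, and the $k_j$ can be approximated by bisection in polynomial time. ∎

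## 6. Storage

We can now expose the difference found in Lemma 2.

**Theorem 3.** *Let the prior be imprecise and $N\ge4$. For any distinct $\lambda,\lambda'\in(0,\infty)^t$ there are a sequence $\tau$ and a state $a$ such that*

$$\underline P(\{a\}\mid\sigma_0\sigma_\lambda\tau)\ge1-\varepsilon,\qquad\underline P(\{a\}\mid\sigma_0\sigma_{\lambda'}\tau)\le\varepsilon.$$

*Consequently, suppose an informative representation stores the history $\sigma_0\sigma_\lambda$ as a point of $\mathbb R^k$, continuously in $\lambda$ on some nonempty open set. Then $k\ge t$.*

**Proof** We may assume $t$ is even, since otherwise $\tau$ can begin with $[\{1,3\}:1]$. By Lemma 2, $K_\lambda$ is the graph of a continuous function $f$, and some $u\in U$ gives a point $(X_0,Y_0)=z(\sigma_{\lambda'}P_u)$ off that graph. If $X_0$ is outside the domain of $f$, extend $f$ continuously to a compact interval containing it, with $f(X_0)\ne Y_0$.

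Put $\delta=Y_0-f(X_0)\neq0$, and choose a polynomial $g$ within $|\delta|/8$ of $f$. The function

$$h(X,Y)=2-\frac{4\,(Y-g(X))}{\delta}$$

is at least 1 on $K_\lambda$ and at most $-1$ at $(X_0,Y_0)$. It is the first coordinate of a shear followed by an affine map of determinant 1. Theorem 2, with $K=K_\lambda\cup\{(X_0,Y_0)\}$, gives $\tau$ and $a$.

An informative representation must estimate one of the two lower probabilities above 1/2 and the other below 1/2. So the stored object is an injective function of $\lambda$. By invariance of domain, a nonempty open subset of $\mathbb R^t$ has no continuous injection into $\mathbb R^k$ when $k<t$. ∎

The bound is attained by storing $\lambda$. Some regularity assumption is unavoidable in a count of real numbers, since digits can be interleaved. Ours holds for any scheme that performs a bounded number of arithmetic operations and comparisons on these histories.

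A count of bits needs no such assumption, but it requires a horizon, since without one even an exact posterior may be needed to unlimited precision. Call a history $\sigma$ *moderate* if $\mathcal P_\sigma$ is nonempty and each of its members is concentrated on states 1 to 4, giving each probability at least 1/10. A *$T$-summary* is a representation of the moderate histories by bit strings that is informative for all continuations of at most $T$ reports.

**Theorem 4.** *Let the prior be imprecise and $N\ge4$. The least possible worst-case length of a $T$-summary is $2^{\Theta(T)}$. The lower bound holds even if the weights in the continuations have $O(T)$ bits. For an exact prior, $O(T)$ bits suffice.*

**Proof** Cover the distributions in question by a grid whose mesh is a small constant times $2^{-T}$. By (3), it suffices to know which cells meet $\mathcal P_\sigma$. This takes $O(8^T)$ bits, or $O(T)$ bits if $\mathcal P_\sigma$ is a single point.

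For the lower bound, we first show that the machine can write an arbitrary function into the posterior set. Consider the uniform closure on $[2,3]$ of the additive group generated by the constants and the functions $\log(x+k)$, $k>0$. For every real $c$ it contains

$$\frac c{x+k}=\lim_{j\to\infty}j\log\frac{x+k+c/j}{x+k}.$$

It therefore contains the closed linear span of these functions. Differentiating in $k$ shows that it contains all polynomials in $1/(x+1)$, and hence all continuous functions. By (6), for any positive continuous $f$ there are programs taking $(u,1/2)$ uniformly as close as we wish to $(u,f(u))$.

Let $m=2^B$ and $u_j=u_0+jw/m$ for $1\le j\le m$. For each string $s\in\{0,1\}^m$, choose a continuous $f_s:[2,3]\to[1/2,2]$ that is constant within distance $w/(3m)$ of each $u_j$. Its value there is 2 if $s_j=1$ and 1/2 if $s_j=0$.

The history for $s$ consists of $\sigma_0$, the reports supplied by Lemma 3 for a program approximating $f_s$, and $[\{a,b\}:1]$. With sufficiently accurate approximations it is moderate. At least $2^m/24$ strings yield the same ordering $(a,b,c,d)$. Keep these strings and rename that ordering $(1,2,3,4)$. The posterior $Q$ of $P_u$ then has $z(Q)$ as close as we wish to $(u,\ f_s(u)/(1+f_s(u)))$.

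To read bit $j$, use

$$h_j(X,Y)=12Y-6+(9m/w)^2(X-u_j)^2.$$

First ignore the approximation error. If $s_j=0$, then $h_j=-2$ at $u=u_j$. If $s_j=1$, then $h_j\ge2$ for $|u-u_j|\le w/(3m)$, and $h_j\ge-2+9$ elsewhere. Sufficiently accurate approximations change these values by less than 1.

The function $h_j$ is the first coordinate of a shear program of bounded length and degree 2, with bound $2^{O(B)}$ on $[1,4]\times[1/4,1]$. Theorem 2 gives a continuation, independent of $s$, that has $O(B)$ reports with weights of $O(B)$ bits. After it, the lower probability of a specified state is at most $\varepsilon$ if $s_j=0$ and at least $1-\varepsilon$ if $s_j=1$.

Choose $B=\Omega(T)$ so that these continuations have at most $T$ reports. The retained strings then have different summaries, and one summary has at least $2^B-O(1)$ bits. ∎

## 7. Complexity

One could accept the storage cost and keep the entire history. We now show that the bounds are still hard to obtain from it. The prior is not part of the input, so the whole instance must be carried by the reports.

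**Theorem 5.** *Fix any imprecise prior with $N\ge4$. Given a state $a$ and a sequence $\sigma$ of reports with rational weights written in binary, it is NP-hard to distinguish $\underline P(\{a\}\mid\sigma)\le\varepsilon$ from $\underline P(\{a\}\mid\sigma)\ge1-\varepsilon$. This holds even when $\sigma$ consists of $\sigma_0$, binary reports, and one final conditioning.*

**Proof** We reduce from the NP-complete problem of deciding whether a graph with vertices $1,\dots,n$ and $m$ edges has a cut of at least $k$ edges, where $1\le k\le m$ ([6]). Let OPT be the size of a largest cut. Below, "poly" denotes a polynomial in $n+m$ that may change from line to line.

*Encoding the cuts by one variable.* Let $p_0=4$, and let $p_1,\dots,p_n$ be the first $n$ primes above $10m$. Put $\Pi=p_0p_1\cdots p_n$, $\Lambda=\lceil70m/w\rceil$ and $\varphi_i=\Lambda\Pi\theta/p_i$. Define

$$f(\theta)=\sin\varphi_0\sum_{\text{edges }ij}\frac{1-\cos\varphi_i\cos\varphi_j}{2}.$$

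The sum is nonnegative and multilinear in the cosines, so $f\le\mathrm{OPT}$ everywhere.

Conversely, fix a largest cut. By the Chinese remainder theorem, there is an integer $s\equiv1\pmod 4$ that is congruent to 0 or $(p_i-1)/2$ modulo $p_i$, according to the side of vertex $i$. At $\theta=2\pi s/(\Lambda\Pi)$ we have $\sin\varphi_0=1$, and $\cos\varphi_i$ is 1 or $-\cos(\pi/p_i)$. Each cut edge contributes at least $1-\pi^2/(400m^2)$. So $f$ takes a value of at least $\mathrm{OPT}-1/10$ in every period, and $2\pi/\Lambda$ is a period.

The identity $\sin\varphi_0\cos\varphi_i\cos\varphi_j=\frac14\sum_{\pm,\pm}\sin(\varphi_0\pm\varphi_i\pm\varphi_j)$ gives an expansion

$$f(\theta)=\sum_r c_r\sin(M_r\theta)$$

with at most $4m+1$ terms and rational $|c_r|\le m$. Each frequency $M_r$ is either $\Lambda p_1\cdots p_n$ or

$$\Lambda\cdot\frac{\Pi}{4p_ip_j}\cdot|p_ip_j\pm4p_j\pm4p_i|.$$

The last factor is odd, hence nonzero. So each $M_r$ is given as a product of at most $n+1$ positive integers of polynomial magnitude.

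Let $T_M$ be the Chebyshev polynomial with $T_M(\cos\theta)=\cos M\theta$. Then

$$F(X)=\sum_r\frac{c_r}{M_r}\,T'_{M_r}(X)\qquad\text{satisfies}\qquad F(\cos\theta)=\frac{f(\theta)}{\sin\theta}.$$

Put $X=(u-2)/(10m)$ and $\theta=\arccos X$. For $u\in[2,3]$ we have $1\le1/\sin\theta\le1+1/(100m^2)$. As $u$ ranges over $U$, the angle $\theta$ covers an interval of length at least $w/(10m)>2\pi/\Lambda$. Therefore

$$\begin{aligned}\mathrm{OPT}\ge k\ &\Rightarrow\ F(X)\ge k-0.1\ \text{ for some }u\in U,\\ \mathrm{OPT}<k\ &\Rightarrow\ F(X)\le k-0.9\ \text{ for all }u\in U.\end{aligned} \tag{10}$$

It remains to compute $F$, whose degree is exponential, by a short shear program.

*A stability estimate.* Consider a chain of polynomially many polynomial maps in a bounded number of variables, with polynomial degrees and coefficients bounded by $2^{\rm poly}$. Suppose the run from some point is bounded by $2^{\rm poly}$. Within unit distance of that run, each map has first and second derivatives bounded by $2^{\rm poly}$. By induction, runs starting within a suitable distance $2^{-\rm poly}$ stay within unit distance of it. On that neighbourhood, the chain rule bounds the first and second derivatives of the composite by $2^{\rm poly}$. A parameter may be treated as a variable that is carried along unchanged.

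*One Chebyshev polynomial.* Let $M=d_1\cdots d_J$ be one of the frequencies, and let $Z$ be a large integer. Let $\Psi$ be the composition, for $j=1,\dots,J$, of the maps

$$(X,Y)\mapsto\big(Z^jT_{d_j}(X/Z^{j-1})-Y,\ \ X\big).$$

Each is a shear followed by a rotation. From $(X,0)$, the point reached after $j$ maps is $(Z^jX_j,\ Z^{j-1}X_{j-1})$, where

$$X_{-1}=0,\qquad X_0=X,\qquad X_j=T_{d_j}(X_{j-1})-\zeta X_{j-2},\qquad\zeta=Z^{-2}. \tag{11}$$

At $\zeta=0$ and $|X|\le1$, all $X_j$ lie in $[-1,1]$ and $X_J=T_M(X)$. Apply the stability estimate to (11) with parameter $\zeta$. It gives one $Z=2^{\rm poly}$ such that, for every frequency and all $|X|\le1$,

$$|X_j|\le2,\qquad\Big|\frac{\partial X_J}{\partial X}-T'_M(X)\Big|\le\frac1{100m^2}. \tag{12}$$

*Adding the derivatives.* Let $\Psi_r$ and $J_r$ belong to $M_r$, and let $\psi_r$ be the first coordinate of $\Psi_r$. For a parameter $\delta$, form a block of three stages: apply $\Psi_r$, add $\delta c_r/(M_rZ^{J_r})$ to the second coordinate, and apply $\Psi_r^{-1}$.

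At $\delta=0$ the block is the identity map. The Jacobian matrix of $\Psi_r$ has determinant 1, so the lower right entry of its inverse is $\partial\psi_r/\partial X$. Hence, at the point $(X,0)$ and at $\delta=0$, the derivative of the block's second coordinate with respect to $\delta$ is

$$\frac{c_r}{M_rZ^{J_r}}\,\frac{\partial\psi_r}{\partial X}(X,0)=\frac{c_r}{M_r}\,\frac{\partial X_{J_r}}{\partial X}.$$

Run all the blocks in succession from $(X,0)$. Since each is the identity at $\delta=0$, these derivatives add. By (12), their sum is within $1/20$ of $F(X)$.

Also by (12), the run at $\delta=0$ is bounded by $2^{\rm poly}$. The stability estimate, now with parameter $\delta$, shows that the Taylor remainder is at most $\delta^22^{\rm poly}$. So for a suitable $\delta=2^{-\rm poly}$ the run remains bounded by $2^{\rm poly}$, and its final second coordinate $Y$ satisfies

$$|Y/\delta-F(X)|\le0.1. \tag{13}$$

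*The reduction.* Precede the blocks by the affine map

$$(X,Y)\mapsto\Big(\frac{X-2}{10m},\ 10m\big(Y-\tfrac12\big)\Big),$$

which sends $z(P_u)=(u,1/2)$ to $((u-2)/(10m),0)$. Follow them by the affine map

$$(X,Y)\mapsto\Big(10\big(k-\tfrac12-Y/\delta\big),\ \frac{\delta X}{10}\Big).$$

Both have determinant 1. Let $h$ be the first coordinate of the resulting shear program. By (10) and (13), if $\mathrm{OPT}\ge k$ then $h(z(P_u))\le-1$ for some $u\in U$. Otherwise $h(z(P_u))\ge1$ for all $u\in U$.

The program has polynomial length and degrees, and rational coefficients of polynomial length. Its runs from $K=[2,3]\times\{1/2\}$ are bounded by $2^{\rm poly}$. Theorem 2 therefore produces $\tau$ and $a$ in polynomial time. The value $\underline P(\{a\}\mid\sigma_0\tau)$ is at most $\varepsilon$ if $\mathrm{OPT}\ge k$, and at least $1-\varepsilon$ otherwise. ∎

Together with Theorem 1 and (3), this classifies the fixed rational priors. The bounds (2) can be approximated in polynomial time if the prior is exact or has at most three possible states. For every other prior, approximation with any fixed error below 1/2 is NP-hard.

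## 8. Conclusion

For conditioning, the information lost by a 2-monotone lower probability can be recovered through a modest change of representation ([4]). For Jeffrey's rule, with the bounds defined by (2), an imprecise prior admits a continuous representation of fixed dimension exactly when it has at most three possible states. From four states on, every reported number may have to be kept, and obtaining useful bounds from those numbers is NP-hard. Neither sparsity nor 2-monotonicity helps, since the results hold for every imprecise prior.

The difficulty is specific to evidence that prescribes new probabilities. If each observation supplies Bayes factors instead, the updates commute ([19]), and the prior together with the $N$ accumulated factors determines all later bounds.

Two questions remain. Our sequences use probabilities exponentially close to 0 and 1, and we do not know whether the lower bounds persist on four states when all positive weights are bounded away from zero. The proofs also do not apply to rules that enlarge the posterior set after each report, for example by taking its convex hull. Theorems 3 to 5 show that such a rule cannot be both compact and informative about (2), or both polynomial-time and informative unless P = NP. They leave open the cost of computing the wider bounds that the rule itself defines.

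## References

1. Michael Ben-Or and Richard Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58, 1992.
2. Karl Bringmann, Christian Ikenmeyer, and Jeroen Zuiddam. On algebraic branching programs of small width. *Journal of the ACM*, 65(5), 2018.
3. Michele Caprio and Ruobin Gong. Dynamic precise and imprecise probability kinematics. In *ISIPTA 2023, Proceedings of Machine Learning Research*, 215:72–83, 2023.
4. Lonnie Chrisman. Incremental conditioning of lower and upper probabilities. *International Journal of Approximate Reasoning*, 13:1–25, 1995.
5. Persi Diaconis and Sandy L. Zabell. Updating subjective probability. *Journal of the American Statistical Association*, 77:822–830, 1982.
6. Michael R. Garey, David S. Johnson, and Larry Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.
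7. Michel Hénon. A two-dimensional mapping with a strange attractor. *Communications in Mathematical Physics*, 50:69–77, 1976.
8. Hidetomo Ichihashi and Hideo Tanaka. Jeffrey-like rules of conditioning for the Dempster-Shafer theory of evidence. *International Journal of Approximate Reasoning*, 3(2):143–156, 1989.
9. Jean-Yves Jaffray. Bayesian updating and belief functions. *IEEE Transactions on Systems, Man and Cybernetics*, 22(5):1144–1152, 1992.
10. Richard C. Jeffrey. *The Logic of Decision*. McGraw-Hill, 1965.
11. Sabina Marchetti and Alessandro Antonucci. Imaginary kinematics. arXiv:1808.00329, 2018.
12. Denis D. Mauá, Cassio P. de Campos, Alessio Benavoli, and Alessandro Antonucci. Probabilistic inference in credal networks: New complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.
13. Enrique Miranda and Arthur Van Camp. A study of Jeffrey's rule with imprecise probability models. In *ISIPTA 2023, Proceedings of Machine Learning Research*, 215:344–355, 2023.
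14. Daniel Perrucci and Juan Sabia. Real roots of univariate polynomials and straight line programs. *Journal of Discrete Algorithms*, 5(3):471–478, 2007.
15. David A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 31:125–138, 1984.
16. Philippe Smets. Jeffrey's rule of conditioning generalized to belief functions. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 1993. arXiv:1303.1514.
17. Karim Tabia. Updating probability intervals with uncertain inputs. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2022.
18. Carl G. Wagner. Generalized probability kinematics. *Erkenntnis*, 36(2):245–257, 1992.
19. Carl G. Wagner. Probability kinematics and commutativity. *Philosophy of Science*, 69:266–278, 2002.
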